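\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{A Short Proof Of The Capacity Of Ergodic Markov Channels With Periodic Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the capacity theorems of Ansari Sadrabadi,
Maddah-Ali and Khandani for channels whose state is known at the receiver
and reported to the transmitter once every $T$ uses. As in the original
proofs, the state is a stationary Markov process that is ergodic when
sampled at the feedback period. Both cases are covered: i) a discrete
channel with finitely many states, and ii) a Gaussian channel with Markov
power gain and a time-averaged power constraint. The argument uses a single
likelihood ratio. Markov's inequality applied to this ratio gives
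achievability, and Jensen's inequality applied to its reciprocal gives the
converse. No multiplexing, typicality, entropy chain rule or earlier coding
theorem is needed.
\end{abstract}

\section{Introduction}
The capacity of a time-varying channel depends on the channel state
information (CSI) held at each end. Shannon \cite{shannon58} treated
independent states seen causally by the transmitter, using code letters that
are functions of the state. Goldsmith and Varaiya \cite{GV} treated fading
known at both ends, and Viswanathan \cite{vis} treated Markov states
reported with a delay. Their schemes multiplex one codebook for each value
of the transmitter's CSI; see \cite{BSP} for a detailed multiple-access
version. Caire and Shamai \cite{CS} obtained single-letter formulas for a
class of jointly stationary and ergodic states and CSI, and showed that one
scaled codebook suffices for Gaussian fading. More general models are
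studied in \cite{DN,kramer}. Recently, a reordering of channel uses was used
in \cite{LNW} to equate the capacities with causal and noncausal CSI, for
ergodic states known to the receivers, without computing either.

Ansari Sadrabadi, Maddah-Ali and Khandani \cite{AMK} found the capacity when
a Markov state is reported once every $T$ channel uses. For finitely many
states, they apply the coding theorem of \cite{CS} to $T$ interleaved
subchannels. For Gaussian fading, they use the general capacity formula of
Verd\'u and Han \cite{VH}. Their converses follow \cite{CS}: they expand a
mutual information by the chain rule and then remove the older reports by
concavity.

In this paper, we prove both theorems of \cite{AMK} directly, under the
stationarity and ergodicity assumptions used there. Let $L$ be the ratio of
the likelihood of the transmitted message to a product of single-letter
output laws. For $K$ messages and error probability $P_e$, we show that
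\[
\E[P_e]\le \E\min\{1,K/L\}
\qquad\text{and}\qquad
(1-P_e)\log K\le \E\log L+\log 2,
\]
the first for a random code and the second for every code. Since $\log L$ is
by definition a sum of single-letter terms, both capacity formulas can be
read from these bounds.

The tools are classical. Our codewords are Shannon strategies
\cite{shannon58}, and the scaled Gaussian codebook and its information
density appear in \cite{CS,AMK}. The first bound descends from
\cite{shannon57}; it is the random-coding union bound of \cite{PPV},
weakened by Markov's inequality as in \cite{MG}. Close variants are in
\cite{YAG,LA}. The second is the change-of-measure form of Fano's inequality
\cite{blahut,PPV,GMS}, proved by the Jensen step of the Donsker--Varadhan
inequality. Both bounds are proved below. Our contribution is only their use
with one product reference law, which removes the intermediate theorems and
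constructions of the earlier proofs.

Section \ref{discrete} gives the model and proves the main, finite-state
theorem. Section \ref{gauss} applies the same argument to Gaussian fading.
Section \ref{compare} compares it with the earlier proofs, and Section
\ref{con} concludes.

Logarithms are natural, and $a_1^n$ stands for $(a_1,\dots,a_n)$. The block
length is $N=MT$. Whenever the indices $n,i,t$ occur together, they satisfy
\[
n=(i-1)T+t,\qquad 1\le t\le T,
\]
so that time $n$ is position $t$ of feedback period $i$.

\section{Markov Channel With Periodic State Feedback}\label{discrete}
The channel has transition law $p(y|x,u)$, where the input $x$, output $y$
and state $u$ range over finite sets. (Countable input and output alphabets
are covered at the end of the section.) The states $U_1,U_2,\dots$ form a
stationary Markov chain, which the receiver observes. The transmitter learns
$V_i\triangleq U_{(i-1)T+1}$ at the start of period $i$. Write $\Pr(v)$ for
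the law of $V_i$, put $P_t(u|v)\triangleq\Pr(U_n=u|V_i=v)$, and let $\E_t$
denote expectation over a pair $(U,V)$ with law $\Pr(v)P_t(u|v)$. As in the
proofs of \cite{AMK}, we assume:
\begin{quote}
(E) For each $t$, the sequence $(U_{(i-1)T+t},V_i)$, $i\ge1$, is ergodic.
\end{quote}
An irreducible aperiodic chain is mixing, so it satisfies (E) for every $T$.
Some such assumption is necessary: if the state never changes and selects at
random between a noiseless and a useless channel, no positive rate is
achievable.

\subsubsection*{Encoding and Decoding}
A message $W$ is uniform on $\{1,\dots,K\}$ and independent of the states.
The encoder sends $X_n=\varphi_n(W,V_1^i)$, and the decoder outputs
$\hat W=\phi(Y_1^N,U_1^N)$. The channel is memoryless given the states:
\begin{equation}\label{law}
\Pr(w,y_1^N|u_1^N)=\frac1K\prod_{n=1}^N
p\bigl(y_n|\varphi_n(w,v_1^i),u_n\bigr).
\end{equation}
A rate $R$ is achievable if there are codes with $K\ge e^{NR}$ and
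$P_e\triangleq\Pr(\hat W\ne W)\to0$ as $N\to\infty$. The capacity is the
supremum of the achievable rates. Let $I(q,u)$ be the mutual information
across $p(\cdot|\cdot,u)$ with input law $q$. For $q=q_t(\cdot|v)$, this is
the quantity written $I(X;Y|u,v)$ in \cite{AMK}.

\begin{thm}[\cite{AMK}]\label{main}
For a stationary finite-state Markov chain satisfying (E), the capacity with
feedback period $T$ is
\begin{equation}\label{cap}
C=\frac1T\sum_{t=1}^T\sum_v\Pr(v)\max_{q_t(\cdot|v)}
\sum_u P_t(u|v)\,I\bigl(q_t(\cdot|v),u\bigr).
\end{equation}
\end{thm}

Both parts of the proof use the following ratio. Given input laws
$q_n(x|v)$, put $r_n(y|u,v)\triangleq\sum_x q_n(x|v)p(y|x,u)$. For each
message $w$, define
\begin{equation}\label{ratio}
L_w\triangleq\prod_{n=1}^N
\frac{p\bigl(Y_n|\varphi_n(w,V_1^i),U_n\bigr)}{r_n(Y_n|U_n,V_i)}.
\end{equation}
Write $L\triangleq L_W$, so that
\[
\log L=\sum_{n=1}^N\ell_n,\qquad
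\ell_n\triangleq\log\frac{p(Y_n|X_n,U_n)}{r_n(Y_n|U_n,V_i)}.
\]
If $X_n$ has law $q_n(\cdot|V_i)$ given $(U_n,V_i)$, then $\ell_n$ is almost
surely finite and, by the definition of mutual information,
\begin{equation}\label{mean}
\E[\ell_n|U_n,V_i]=I\bigl(q_n(\cdot|V_i),U_n\bigr).
\end{equation}
For achievability we choose $q_n$ and draw a code from it. For the converse
we start with a code and read $q_n$ from it.

\subsection{Achievability}
We first record the law of large numbers in the form needed here and in
Section \ref{gauss}.

\begin{lem}\label{lln}
Assume (E). Suppose that, given the states, $A_1,\dots,A_N$ are independent,
with variances at most a constant $b$ and with means $g_t(U_n,V_i)$, where
$g_1,\dots,g_T$ are fixed functions bounded below. Then
$\frac1N\sum_n A_n\to\frac1T\sum_t\E_t[g_t(U,V)]$ in probability. The limit
may be $+\infty$.
\end{lem}

\noindent\textit{Proof:} The average differs from its conditional mean by a
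variable of mean square at most $b/N$. The conditional mean converges to the
stated limit by the ergodic theorem, applied for each $t$.\hfill$\square$

\medskip
Fix $0<R<C$ and $K=\lceil e^{NR}\rceil$, and take $q_n=q_t$ to be maximizers
in (\ref{cap}). For every $(w,n,v)$, independently draw a letter
$\xi_n(w,v)$ with law $q_t(\cdot|v)$. The encoder sends $X_n=\xi_n(W,V_i)$.
The decoder chooses a message of maximum likelihood, and hence of largest
$L_w$.

Condition on $W$, its letters, the states and the outputs. This fixes $L$,
while the letters of the other messages remain independent with their
original laws. For $w\ne W$, the factors in (\ref{ratio}) are therefore
independent, and each has mean one by the definition of $r_n$. Thus
$\sum_{w\ne W}L_w$ has conditional mean $K-1$. An error requires this sum to
be at least $L$. By Markov's inequality, the error probability averaged over
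codebooks satisfies
\begin{equation}\label{direct}
\E[P_e]\le\E\min\{1,K/L\}.
\end{equation}

Given only the states, the pairs $(X_n,Y_n)$ are independent with laws
$q_t(x|V_i)p(y|x,U_n)$. So the $\ell_n$ are conditionally independent, have
the means (\ref{mean}), and take values in a fixed finite set. Lemma
\ref{lln} gives $\frac1N\log L\to C>R$ in probability. Hence $K/L\to0$ in
probability, and the right side of (\ref{direct}) tends to zero. For each
$N$, some codebook does at least as well as the average.

\subsection{Converse}
Take any code, and put $q_n(x|v)\triangleq\Pr(X_n=x|V_i=v)$. The input $X_n$
is a function of $(W,V_1^i)$. By the Markov property, the law of $U_n$ given
$(W,V_1^i)$ is $P_t(\cdot|V_i)$. Thus $X_n$ and $U_n$ are independent given
$V_i$, and (\ref{mean}) applies. Summing over $n$,
\begin{equation}\label{meanbound}
\E\log L=\sum_{n=1}^N\sum_v\Pr(v)\sum_u P_t(u|v)\,
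I\bigl(q_n(\cdot|v),u\bigr)\le NC.
\end{equation}

Let $G=K$ if $\hat W=W$, and $G=1$ otherwise. Dividing (\ref{law}) by $L$
replaces each factor $p$ by $r_n$, which does not depend on the message. For
fixed states and outputs, one message has $G=K$ and the other $K-1$ have
$G=1$. Therefore
\begin{equation}\label{count}
\E\Bigl[\frac GL\Bigm|U_1^N=u_1^N\Bigr]
\le\sum_{y_1^N}\frac{K+(K-1)}{K}\prod_{n=1}^N r_n(y_n|u_n,v_i)\le2,
\end{equation}
where the first inequality allows for pairs $(w,y_1^N)$ of probability zero.
Jensen's inequality gives $\E\log(G/L)\le\log2$, that is,
\begin{equation}\label{converse}
(1-P_e)\log K\le\E\log L+\log2.
\end{equation}
If $K\ge e^{NR}$ and $P_e\to0$, then (\ref{meanbound}) and (\ref{converse})
give $R\le C$.\hfill$\blacksquare$

\medskip
\textit{Remark (countable alphabets):} The theorem holds for countable input
and output alphabets, with the maximum read as a supremum. Indeed,
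$\E[e^{-\ell_n}|U_n,V_i]\le1$, so $\Pr(\ell_n<-a|U_n,V_i)\le e^{-a}$. All the
expectations above are thus defined, and the converse is unchanged. For
achievability, choose laws $q_t$ whose value in (\ref{cap}) exceeds $R$. By
monotone convergence, the mean of $\min\{\ell_n,B\}$ over a period exceeds
$R$ for some constant $B$. These truncated terms have bounded conditional
variances, and Lemma \ref{lln} applied to them again gives $K/L\to0$.

\textit{Remark (initial state):} An irreducible aperiodic chain may be
started from any law, with $\Pr(v)$ in (\ref{cap}) still denoting the
stationary law. The error probability of a code increases by a factor of at
most $1/\min_v\Pr(v)$. In the converse, $\Pr(V_i=v)\to\Pr(v)$, so the bound
in (\ref{meanbound}) becomes $NC+o(N)$.

\section{Gaussian Channel}\label{gauss}
The receiver now observes $h_n$ and $h_nX_n+Z_n$. The noise is i.i.d.\
$\mathcal{CN}(0,1)$, and the fading, noise and message are independent. The
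state is the power gain $U_n\triangleq|h_n|^2$, and $V_i$, $P_t$ and $\E_t$
are defined as before. Codes must satisfy
$\frac1N\sum_n\E|X_n|^2\le\mathcal P$, where $\mathcal P>0$. This average
over time is the reading of the power constraint that matches the formula in
\cite{AMK}.

\begin{thm}[\cite{AMK}]\label{fading}
If the power gain is a stationary Markov process satisfying (E), the
capacity with feedback period $T$ and time-averaged power $\mathcal P$ is
\begin{equation}\label{gcap}
C=\max_{\overline\rho}J(\overline\rho),\qquad
J(\overline\rho)\triangleq\frac1T\sum_{t=1}^T
\E_t\bigl[\log\bigl(1+U\overline\rho_t(V)\bigr)\bigr].
\end{equation}
The maximum is over measurable $\overline\rho_1,\dots,\overline\rho_T\ge0$
with $\frac1T\sum_t\E[\overline\rho_t(V)]\le\mathcal P$.
\end{thm}

We prove this with $C$ defined as the supremum, and check afterwards that it
is attained. The receiver can rotate away the phase of $h_n$. The rotated
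noise is still i.i.d.\ $\mathcal{CN}(0,1)$ and independent of the fading and
message. We may therefore take $Y_n=\sqrt{U_n}X_n+Z_n$, so that
$p(\cdot|x,u)$ is the $\mathcal{CN}(\sqrt u\,x,1)$ density. Given functions
$\rho_n\ge0$, use $q_n(\cdot|v)=\mathcal{CN}(0,\rho_n(v))$ in the definition
of $L_w$. Then $r_n(\cdot|u,v)$ is the $\mathcal{CN}(0,1+u\rho_n(v))$
density, and
\begin{equation}\label{gell}
\ell_n=\log\bigl(1+U_n\rho_n(V_i)\bigr)
+\frac{|Y_n|^2}{1+U_n\rho_n(V_i)}-|Z_n|^2.
\end{equation}

\subsection{Achievability}
Fix $0<R<C$, $K=\lceil e^{NR}\rceil$, and a feasible $\overline\rho$ with
$J(\overline\rho)>R$. By monotone convergence, this inequality survives when
$\overline\rho_t$ is replaced by $(1-1/B)\min\{\overline\rho_t,B\}$ for large
$B$. So we may assume that $\overline\rho$ is bounded and has average power
$\mathcal P'<\mathcal P$.

Put $\rho_n=\overline\rho_t$, draw i.i.d.\ $\mathcal{CN}(0,1)$ letters
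$S_n(w)$, and send $X_n=\sqrt{\overline\rho_t(V_i)}\,S_n(W)$. Given the
states, the inputs assigned to different messages and times are independent
with laws $q_n(\cdot|V_i)$, so the proof of (\ref{direct}) applies unchanged.
Also given the states, $|Y_n|^2/(1+U_n\rho_n(V_i))$ and $|Z_n|^2$ are both
exponential with mean one. Their difference has mean zero and variance at
most $4$. Lemma \ref{lln} gives $\frac1N\log L\to J(\overline\rho)>R$, and so
$\E[P_e]\to0$.

To enforce the power constraint, let the transmitter fall silent as soon as
its next symbol would bring the total energy above $N\mathcal P$, and keep
the same decoder. By Lemma \ref{lln}, the unmodified inputs satisfy
$\frac1N\sum_n|X_n|^2\to\mathcal P'$ in probability. The change therefore
adds $o(1)$ to $\E[P_e]$. Every codebook now meets the constraint, and one of
them does at least as well as the average.

\subsection{Converse}
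We may assume $C<\infty$. Take any code meeting the power constraint, and put
$\rho_n(v)\triangleq\E[\,|X_n|^2\mid V_i=v]$. As before, $X_n$ and $U_n$ are
independent given $V_i$. Hence
$\E[\,|Y_n|^2\mid U_n,V_i]=1+U_n\rho_n(V_i)$, and the last two terms of
(\ref{gell}) cancel in expectation, whether or not $X_n$ is Gaussian. The
allocation $\overline\rho_t\triangleq\frac1M\sum_i\rho_{(i-1)T+t}$ is
feasible, so concavity of the logarithm gives
\[
\E\log L=\sum_{t=1}^T\sum_{i=1}^M
\E_t\bigl[\log\bigl(1+U\rho_{(i-1)T+t}(V)\bigr)\bigr]
\le NJ(\overline\rho)\le NC.
\]
Inequality (\ref{count}) uses only that each $r_n$ is a probability law not
depending on the message. It holds here with an integral over $y_1^N$ and
with conditioning on $h_1^N$. Thus (\ref{converse}) holds, and every
achievable rate is at most $C$.\hfill$\blacksquare$

\medskip
\textit{Remark (the maximum is attained):} This is the usual water-filling
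argument; compare \cite{GV,CS}. If the constant allocation $\mathcal P$ gives
$J=0$ or $J=\infty$, it is optimal. Otherwise, for almost every $v$, the
function $f_{t,v}(a)\triangleq\E_t[\log(1+Ua)|V=v]$ is finite and continuous
on $[0,\infty)$. It is either zero, or increasing and strictly concave with
derivative at most $1/a$. For $\lambda>0$, the function
$f_{t,v}(a)-\lambda a$ thus has a unique maximizer
$\rho_t^\lambda(v)\in[0,1/\lambda]$. This maximizer is continuous in
$\lambda$, and increases to infinity as $\lambda\downarrow0$ unless $f_{t,v}$
is zero. By dominated and monotone convergence, some $\lambda$ gives average
power exactly $\mathcal P$. For any feasible $\overline\rho$, averaging
\[
f_{t,v}(\overline\rho_t(v))-\lambda\overline\rho_t(v)
\le f_{t,v}(\rho_t^\lambda(v))-\lambda\rho_t^\lambda(v)
\]
over $t$ and $v$ yields $J(\overline\rho)\le J(\rho^\lambda)$.

\section{Comparison With Earlier Proofs}\label{compare}
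The achievability proof of Theorem \ref{main} in \cite{AMK} is brief because
the coding theorem is quoted from \cite{CS}. The same would be true of a
proof that groups each period into one symbol and then quotes \cite{CS}.
Written out in full, a multiplexing proof splits the message among component
codes, assigns each a length and a rate, handles reports that occur too
rarely or too often, and proves a coding theorem for each component; see
\cite[Sec.~V]{BSP}. Here the message is never split. All those steps are
replaced by the fact that a wrong message has mean likelihood ratio one.

The converses in \cite{AMK} pass through Fano's inequality, the chain rule
and bounds on conditional entropies. They arrive at terms conditioned on all
past reports, which are then removed by concavity. Our reference law $r_n$
involves only the current state and the latest report, so there is no history
to remove. The count (\ref{count}) takes the place of the entropy
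calculation.

For Theorem \ref{fading}, the proof in \cite{AMK} also needs the formula of
\cite{VH} and the maximum-entropy property of the Gaussian law. Here the
identity (\ref{gell}) serves in both directions. Apart from elementary
probability and calculus, the only result used without proof in this paper is
the ergodic theorem.

\section{Conclusion}\label{con}
For stationary Markov states satisfying (E), both capacity formulas for
periodic feedback follow from two elementary bounds on one likelihood ratio.
Ergodicity is needed only for achievability, through Lemma \ref{lln}. The
Markov property is needed only for the converse, where it makes the input
independent of the current state given the latest report.

\end{document}
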